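# How many boxes does the inner upper bound of Branch-and-Sandwich need?

Claude

*Autonomous unpublished manuscript*

**Abstract** Branch-and-Sandwich bounds the inner value function of a bilevel problem by the highest KKT value on a box of inner variables. We ask how many boxes make the best such bound $\varepsilon$-accurate for every outer decision. For $C^4$ data satisfying the linear independence constraint qualification at the inner minimizers, $O(\varepsilon^{-r/4})$ boxes suffice, up to logarithmic factors. Here $r$ is the largest corank of a positive semidefinite reduced Hessian at these minimizers. For generic smooth problems with $n$ outer variables, regular inner constraints and no inequality active at an inner minimizer, $r$ can be replaced by the largest $k$ with $\binom{k+3}{3}\le n+1$. The exponent is then at most $(6n)^{1/3}/4$, whatever the number of inner variables. Both exponents are attained on open sets of problems, even if the KKT conditions are replaced by local minimality.

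**Keywords** Bilevel programming · Nonconvex inner problem · KKT relaxation · Convergence order

## 1 Introduction

In an optimistic bilevel problem, the leader optimizes over the pairs in which the follower's decision is globally optimal. We write it as

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad x\in X,\quad y\in Z(x),\quad f(x,y)\le w(x),\tag{1}$$

where

$$Z(x)=\{y\in Y: h(x,y)=0\},\qquad w(x)=\min_{y\in Z(x)}f(x,y).\tag{2}$$

The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact boxes with nonempty interior, and $h$ takes values in $\mathbb R^p$. Inner inequalities are included through slack variables, whose bounds become part of $Y$.

Replacing $w$ by an upper bound gives a relaxation of (1). The usual bound evaluates $f$ at finitely many points [1,10]. For a fixed inner feasible set, $N$ points give an error $O(N^{-1/m})$ with Lipschitz data [6,14], and $O(N^{-2/m})$ with smooth data and suitable grids [13]. The second rate cannot be improved: for $f=|y-x|^2$ on $X=Y=[0,1]^m$, accuracy $\varepsilon$ requires a $\sqrt\varepsilon$-net. Adaptive convexification [3] attaches a KKT system to each box of a subdivision, but the convexification again causes an error of second order. KKT conditions without convexification are used to relax semi-infinite programs in [11].

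The Branch-and-Sandwich algorithm of Kleniati and Adjiman [8,9], developed further in [12], takes the *highest* KKT value on each box and then the lowest of these values over the boxes. Its convergence proof uses the exactness of this bound on a box with a single stationary value [9, Theorem 1]. Stationary points can merge as $x$ varies, however, so no finite collection of boxes need be exact for all $x$. This raises a question that, to our knowledge, has not been studied: what is the least number $N(\varepsilon)$ of boxes for which the bound is within $\varepsilon$ of $w$ on all of $X$?

We show that the bound is of fourth order, and that only the degenerate directions of the inner problem need fine subdivision.

- For $C^4$ data satisfying the linear independence constraint qualification (LICQ) at the inner minimizers, $N(\varepsilon)=O(\varepsilon^{-r/4}\log^q(1/\varepsilon))$. Here $r$ is a Hessian corank and $q$ counts active bounds with zero multiplier (Theorem 1).
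- For generic smooth objectives, with LICQ at all feasible points, $r<\sqrt{2n}$. If, in addition, no bound is active at an inner minimizer, the exponent drops to $k(n)/4$, where $k(n)\sim(6n)^{1/3}$ is given explicitly (Theorem 2).
- The exponents $r/4$ and $k(n)/4$ are attained on open sets of problems with $r$ and $k(n)$ inner variables, respectively (Theorem 3).

Each box contributes one KKT system to a single-level relaxation whose global solutions are $\varepsilon$-optimal for (1). Our results concern the size of this relaxation, not the cost of solving it. The boxes may overlap, and the constants depend on the problem.

Section 2 fixes the notation. The upper bounds are proved in Sect. 3 and the lower bound in Sect. 4. Section 5 contains examples, and Sect. 6 concludes.

## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $v_J$ for the subvector indexed by $J$, and $N_B$ for the normal cone of $B$. Edges of boxes may reduce to points. The graph of the inner minimizers is

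$$M=\{(x,y):x\in X,\ y\in Z(x),\ f(x,y)=w(x)\}.$$

### 2.1 Assumptions

**Assumption 1** The functions $f$ and $h$ are $C^4$ near $X\times Y$, and $Z(x)\ne\emptyset$ for all $x\in X$. LICQ holds on $M$: the rows of $D_yh$ and the normals of the active bounds of $Y$ are linearly independent.

### 2.2 Definitions and nomenclature

For a box $B\subseteq Y$ and $x\in X$, consider the following system in $(z,\lambda,\mu,\tau)$:

$$\begin{gathered}z\in B,\qquad-\lambda\nabla_yf(x,z)-D_yh(x,z)^T\mu\in N_B(z),\\ h(x,z)=\tau\mu,\qquad\lambda,\tau\ge0,\qquad\lambda\tau=0,\qquad\lambda+|\mu|^2=1.\end{gathered}\tag{3}$$

Solutions with $\lambda>0$ are the KKT points of the inner problem on $B$. Solutions with $\lambda=0$ are abnormal Fritz John points or infeasible stationary points of $|h|^2$ on $B$.

**Definition 1** (*Highest KKT value*) Set $\bar f(x,B)=+\infty$ if (3) has a solution with $\lambda=0$. Otherwise, let $\bar f(x,B)$ be the maximum of $f(x,z)$ over the solutions of (3).

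If $Z(x)\cap B\neq\emptyset$, a minimizer of $f(x,\cdot)$ on this set solves (3), by the Fritz John conditions. Otherwise a minimizer of $|h(x,\cdot)|^2$ on $B$ solves (3) with $\lambda=0$. Hence $\bar f(x,B)\ge w(x)$ always holds.

For $p=0$, maximizing $\bar f(\cdot,B)$ over a subbox of $X$ gives the relaxed inner upper bound (RIUB) of [8,9]. Example 3 shows why the case $\lambda=0$ is needed when the constraints depend on $x$.

**Definition 2** (*Tight family*) A finite family $\mathcal B$ of boxes in $Y$ is *$\varepsilon$-tight* if

$$\min_{B\in\mathcal B}\bar f(x,B)\le w(x)+\varepsilon\qquad\text{for all }x\in X.$$

The least size of such a family is denoted by $N(\varepsilon)$.

**Definition 3** (*Degeneracy*) At $(x,y)\in M$, let $I$ index the active bounds. Let $L=f+\mu^Th$ be the unique Lagrangian with $\partial_{y_i}L=0$ for $i\notin I$, and put $I_+=\{i\in I:\partial_{y_i}L\ne0\}$.

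A set $A$ with $I_+\subseteq A\subseteq I$ is *admissible* if $\nabla^2_{yy}L$ is positive semidefinite on $\{v:D_yh\,v=0,\ v_A=0\}$. Its *corank* is the dimension of the kernel of this restricted form. The set $I$ is always admissible.

We denote by $r$ the largest corank of an admissible set, and by $q$ the largest value of $|I\setminus I_+|$, over all points of $M$.

### 2.3 Relaxation

Given $\mathcal B$, replace the constraint $f(x,y)\le w(x)$ in (1) by one copy of (3) for each $B\in\mathcal B$, together with

$$\lambda_B\big(f(x,y)-f(x,z_B)\big)\le0.$$

This gives a mathematical program with complementarity constraints. The new constraints can be satisfied exactly when $f(x,y)\le\min_B\bar f(x,B)$, so the program is a relaxation of (1).

If $\mathcal B$ is $\varepsilon$-tight, every global solution satisfies $f(x,y)\le w(x)+\varepsilon$ and has an objective value no larger than the optimum of (1). It is therefore $\varepsilon$-optimal in the sense of [9,10].

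## 3 Proof of the upper bounds

### 3.1 Preliminary lemmas

The first lemma is the source of the exponent $1/4$.

**Lemma 1** *Let $\phi\in C^4[-1,2]$ satisfy $\phi\ge0$, $|\phi^{(4)}|\le E$ and $\phi'(1)\le0$. Then:*

(i) $\phi(1)\le2\phi(0)+E/6$;

(ii) *if $\phi(0)=0$, then $\phi''(0)\le2E$.*

*Proof* The mean value theorem for the divided difference with nodes $-1,0,1,1,2$ gives

$$\phi(-1)-6\phi(0)+3\phi(1)+2\phi(2)-6\phi'(1)=\tfrac12\phi^{(4)}(\xi)$$

for some $\xi\in[-1,2]$. Dropping nonnegative terms on the left yields (i).

In (ii) we have $\phi'(0)=0$. Put $a=\phi''(0)$ and $b=\phi'''(0)$. Taylor's formula turns $\phi'(1)\le0$ and $\phi(2)\ge0$ into

$$a+b/2\le E/6,\qquad 2a+4b/3\ge-2E/3.$$

Eliminating $b$ gives $a\le5E/3$. □

**Lemma 2** *Let $\kappa=2^{-m-4}$. Let $H$ be positive semidefinite of order $d\le m$, with eigenvalues $\eta_1\le\dots\le\eta_d$. For $0\le j<d$ there is an index set $J$ of size $j$ such that*

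$$|v_J|\le\kappa|v|\quad\Longrightarrow\quad v^THv\ge\kappa\,\eta_{j+1}|v|^2.$$

*Proof* The case $j=0$ is clear. Otherwise, let $K$ be spanned by the first $j$ orthonormal eigenvectors, and put $\gamma=2^{d/2}$. By the Cauchy–Binet formula, the matrix of these vectors has $j$ rows, indexed by a set $J$, whose determinant has modulus at least $1/\gamma$. The singular values of this submatrix are at most one. Hence $|a|\le\gamma|a_J|$ for $a\in K$.

Write $v=a+b$ with $a\in K$ and $b\perp K$. If $|v_J|\le\kappa|v|$, then

$$|v|\le\gamma(\kappa|v|+|b|)+|b|,$$

so $|b|\ge|v|/(4\gamma)$. The claim follows from $v^THv\ge\eta_{j+1}|b|^2$. □

We next eliminate the equality constraints locally. Fix $(x_0,y_0)\in M$. By LICQ we can split $y=(b,u)$ into *basic* variables $b\in\mathbb R^p$, none at a bound, and *nonbasic* variables $u\in\mathbb R^d$, $d=m-p$, so that $D_bh(x_0,y_0)$ is nonsingular. After translations and sign changes, $u_0=0$ and the active bounds read $u_i\ge0$, $i\in I$.

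Choose a small cube $W$ centred at $b_0$, and then $\rho>0$, so that the following hold for $|x-x_0|\le\rho$, $|u|_\infty\le3\rho$ and $b\in W$:

- all other bounds of $Y$ are strictly satisfied;
- any two values $D_1,D_2$ of $D_bh$ are nonsingular and satisfy $|(D_1-D_2)e|\le|D_1e|/2$ for all $e$;
- the equation $h=0$ has a unique solution $b=\beta(x,u)$ in $W$, which is $C^4$ and lies in the interior of $W$.

We call these data a *chart*, and put $\varphi(x,u)=f(x,\beta(x,u),u)$. The properties persist when $\rho$ is decreased. At $(x_0,0)$, the gradient and Hessian of $\varphi$ in $u$ are the reduced gradient and Hessian of $L$.

**Lemma 3** *In a chart, let $|x-x_0|\le\rho$, and let $B=W\times U\subseteq Y$ be a box with $U\subseteq[-\rho,\rho]^d$. Every solution of (3) has $\lambda>0$, $z=(\beta(x,u),u)$ and $-\nabla_u\varphi(x,u)\in N_U(u)$.*

*Proof* Write $z=(b,u)$, $e=b-\beta(x,u)$ and $a=D_bh(x,z)e$. Integrating $D_bh$ along the segment from $\beta(x,u)$ to $b$ gives $|h(x,z)-a|\le|a|/2$.

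If $e\ne0$, then $h(x,z)^Ta>0$. Thus $\tau>0$, $\lambda=0$ and $\mu^Ta>0$. But testing the normal cone condition with $(\beta(x,u),u)\in B$ gives $\mu^Ta\le0$. Hence $e=0$.

Now $b$ is interior to $W$, so $\lambda\nabla_bf+D_bh^T\mu=0$. If $\lambda=0$, this forces $\mu=0$, contrary to (3). Eliminating $\mu$ from the remaining components gives the last assertion. □

The function $w$ is lower semicontinuous by compactness. It is upper semicontinuous because $w(x)\le\varphi(x,0)$ in a chart. Consequently $M$ is compact.

### 3.2 General inner problems

**Theorem 1** *Under Assumption 1, there is a constant $C$ such that, for all small $\varepsilon>0$,*

$$N(\varepsilon)\le C\min\big\{\varepsilon^{-r/4}\log^q(1/\varepsilon),\ \varepsilon^{-(m-p)/4}\big\}.$$

*Moreover, a family within this size bound can be chosen so that, for each $x\in X$, a single box $B$ satisfies*

$$\bar f(x',B)\le w(x)+\varepsilon\qquad\text{for all }x'\in X\text{ with }|x'-x|\le\varepsilon/C.$$

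The last assertion covers the constant bounds that Branch-and-Sandwich uses on subboxes of $X$.

*Proof* Put $\delta=\varepsilon^{1/4}$. It suffices to obtain an error $O(\varepsilon)$ for $|x'-x|\le\varepsilon$, and then to rescale $\varepsilon$.

**Step 1: Choice of charts.** Take a chart at a point of $M$. For each admissible $A$, apply Lemma 2 to $\nabla^2_{uu}\varphi(x_0,0)$ on $\{v_A=0\}$, with $j$ equal to the corank. If this form vanishes, select all its coordinates instead. We obtain a set $J_A$, disjoint from $A$, with $|J_A|\le r$.

By continuity, we can decrease $\rho$ so that the following hold for $|x-x_0|\le\rho$ and $|u|_\infty\le\rho$:

(a) If $A$ is admissible, then $v^T\nabla^2_{uu}\varphi\,v\ge0$ whenever $v_A=0$ and $|v_{J_A}|\le\kappa|v|$.

(b) If $A\subseteq I$ is not admissible, then either $\partial_{u_i}\varphi\ne0$ for some $i\notin A$, or $\nabla^2_{uu}\varphi$ is not positive semidefinite on $\{v_A=0\}$.

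Finitely many of the open sets

$$\mathcal O=\{|x-x_0|<\rho/2,\ b\in\operatorname{int}W,\ |u|_\infty<\rho\}$$

cover $M$. For small $\varepsilon$, compactness shows that they also cover all $(x,y)$ with $x\in X$, $y\in Z(x)$ and $f(x,y)\le w(x)+m\varepsilon$.

Let $\Lambda>0$ be a common Lipschitz constant of the corresponding functions $\varphi$. Transporting minimizers within their charts shows that $|w(x)-w(x')|\le\Lambda|x-x'|$ for sufficiently close $x,x'\in X$.

**Step 2: Choice of boxes.** For each chart and each admissible $A$, take all boxes $W\times\prod_iU_i$ of the following form:

- $U_i=\{0\}$ for $i\in A$;
- $U_i$ is one of the intervals $[2^{-j-1}\rho,2^{-j}\rho]$, $j\ge0$, that meet $[\varepsilon/\Lambda,\rho]$, for $i\in I\setminus A$;
- $U_i=[-\rho,\rho]$ for $i\notin I$.

Then subdivide the edges indexed by $J_A$ into intervals of length at most $\delta$.

A coordinate in $J_A$ contributes $O(1/\delta)$ intervals. At most $q$ further coordinates contribute $O(\log(1/\varepsilon))$ intervals each, and the others contribute one. Since there are $m-p$ nonbasic coordinates and $\log(1/\varepsilon)=O(1/\delta)$, both size bounds follow.

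**Step 3: A reference point.** Fix $x\in X$. Let $\nu(y)$ count the coordinates of $y$ that are not at a bound. This function is lower semicontinuous, so $f(x,\cdot)+\varepsilon\nu$ has a minimizer $y^0$ on $Z(x)$.

Since $f(x,y^0)\le w(x)+m\varepsilon$, the pair $(x,y^0)$ lies in one of the sets $\mathcal O$. Write $y^0=(\beta(x,u^0),u^0)$ and $A=\{i\in I:u_i^0=0\}$.

Nearby points with $u_A=0$ give feasible points with the same value of $\nu$. Thus $u^0$ is a local minimizer of $\varphi(x,\cdot)$ on that subspace, and $A$ is admissible by (b).

Moreover, $u_i^0\ge\varepsilon/\Lambda$ for $i\in I\setminus A$. Otherwise, setting this coordinate to zero would lower $\nu$ by one and raise $\varphi$ by less than $\varepsilon$. Hence $u^0\in U$ for one of the boxes $W\times U$ associated with $A$.

**Step 4: Error on this box.** Let $x'\in X$ with $|x'-x|\le\varepsilon$. By Lemma 3, it suffices to bound $\varphi(x',u)$ at points $u\in U$ with $-\nabla_u\varphi(x',u)\in N_U(u)$. Put $s=u-u^0$ and

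$$\phi(t)=\varphi(x',u^0+ts)-w(x').$$

For $i\in I\setminus A$, the numbers $u_i$ and $u_i^0$ are within a factor of two of each other. For $i\in A$, both vanish. Therefore $u^0+ts$ satisfies the bounds and stays in the chart for all $t\in[-1,2]$. On this interval,

$$\phi\ge0,\qquad|\phi^{(4)}|\le C_1|s|^4,$$

where $C_1$ depends only on the charts. We also have $\phi(0)\le(m+2\Lambda)\varepsilon$, and the normal cone condition gives $\phi'(1)\le0$.

If $|s_{J_A}|\le\kappa|s|$, then $\phi$ is convex on $[0,1]$ by (a), so $\phi(1)\le\phi(0)$. Otherwise $|s|\le\sqrt m\,\delta/\kappa$, and Lemma 1(i) gives $\phi(1)=O(\varepsilon)$. In both cases $\varphi(x',u)\le w(x)+O(\varepsilon)$. □

**Remark 1** If $r=q=0$, the family constructed above does not depend on $\varepsilon$ and gives an exact reformulation. This case corresponds to the classical local reduction of semi-infinite programs [5].

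**Remark 2** For $p=0$, a suitable family can be written down knowing only $r$. Grade each edge of $Y$ towards its endpoints with ratio two, down to distance $\varepsilon^2$, and refine it to mesh $1/\log(1/\varepsilon)$. Refine $r$ coordinates further to mesh $\varepsilon^{1/4}$, in all possible ways, and take all cells and their faces. This gives $O(\varepsilon^{-r/4}\log^m(1/\varepsilon))$ boxes. If the sets $\mathcal O$ are defined with $|u|_\infty<\rho/2$, Steps 3 and 4 show that the error is $O(\varepsilon)$.

### 3.3 Generic inner problems

The generic structure of the inner minimizers is classified for $n=1$ in [7], where the obstacles in higher dimensions are also discussed. No classification is needed here. Define

$$n_j=\binom{j+3}{3}-1,\qquad k(n)=\max\{j\ge0:n_j\le n\}.$$

Thus $n_j$ counts the nonconstant monomials of degree at most three in $j$ variables, and $k(n)\le(6n)^{1/3}$.

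**Theorem 2** *Let $f_0$ and $h$ be $C^\infty$ near $X\times Y$. Suppose that $Z(x)\ne\emptyset$ for all $x\in X$, and that LICQ holds at all inner feasible points. For almost every polynomial $\theta(y)$ of degree at most three, the inner problem with $f=f_0+\theta$ has the following properties.*

(i) *We have $r(r+1)<2n$. In particular, $N(\varepsilon)=O(\varepsilon^{-\sqrt{2n}/4})$.*

(ii) *If no bound of $Y$ is active at any point of $M$, then, with $k=k(n)$,*

$$N(\varepsilon)=\begin{cases}O(\varepsilon^{-k/4})&\text{if }n<n_{k+1}-1,\\ O(\varepsilon^{-k/4}\log(1/\varepsilon))&\text{if }n=n_{k+1}-1.\end{cases}$$

The first exponents in (ii) are as follows.

| $n$ | 1–2 | 3–8 | 9–18 | 19–33 | 34–54 |
|---|---|---|---|---|---|
| $k(n)/4$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |

The proof subdivides at the scale of the square root of a Hessian eigenvalue. This device, and the accompanying estimate of third derivatives, are adapted from the analysis of nonnegative functions by Fefferman and Phong [2].

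*Proof* **Step 1: Transversality.** Fix a set $A$ of variables at specified bounds, and a set of $p$ basic variables disjoint from $A$. There are finitely many such choices. Where $D_bh$ is nonsingular, these bounds and the equation $h=0$ define a manifold with local coordinates $(x,u)$, where $u\in\mathbb R^{d'}$ and $d'=m-p-|A|$. Let $\varphi$ denote $f$ in these coordinates.

For $j$-dimensional subspaces $K\subseteq\mathbb R^{d'}$, consider

$$S(x,u,K)=\big(\nabla_u\varphi,\ \ v\in K\mapsto\nabla^2_{uu}\varphi\,v,\ \ D_u^3\varphi|_{K\times K\times K}\big).$$

This is a section of a vector bundle whose base has dimension $n+d'+j(d'-j)$ and whose rank is

$$d'+j(d'-j)+\binom{j+1}{2}+\binom{j+2}{3}.$$

Adding a polynomial in $u$ to $\theta$ adds the same polynomial to $\varphi$. Hence the derivative of $S$ with respect to $\theta$ is onto each fibre.

By the parametric transversality theorem [4, Chap. 2], $S$ is transverse to the zero section for almost every $\theta$. Its zero set $\Sigma_j$ is then empty or a manifold of dimension

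$$n-\binom{j+1}{2}-\binom{j+2}{3}=n-n_j+j.\tag{4}$$

The same argument applies to the first two components of $S$, restricted to a hypersurface on which one coordinate of $u$ is at a bound. That zero set is empty or has dimension $n-1-\binom{j+1}{2}$. Fix $\theta$ outside all the exceptional null sets.

**Step 2: Proof of (i).** Let $A$ be admissible at a point of $M$, with corank $j\ge1$, and let $K$ be the corresponding kernel.

If $A=I$, the point is an unconstrained local minimizer of $\varphi$. The third derivative therefore vanishes along each line in $K$, and by polarization on all of $K$. Thus $\Sigma_j\ne\emptyset$. If $A\ne I$, the point belongs to a zero set of the second kind.

In both cases $\binom{j+1}{2}\le n-1$. Hence $r(r+1)<2n$, and so $r<\sqrt{2n}$. Theorem 1 gives the stated bound.

**Step 3: Nearly degenerate minimizers.** Assume the hypothesis of (ii). Then $q=0$, and $I=\emptyset$ in every chart. Put

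$$e=n-n_{k+1}+k+1.$$

We have $e\le k$, with equality exactly when $n=n_{k+1}-1$. If $d\le k$, or if $e<0$, then $r\le k$ and Theorem 1 applies. We may therefore assume that $d>k$ and $e\ge0$.

Work in one of finitely many charts whose sets $\mathcal O$ cover $M$. For a minimizer $(x,u^0)$ in $\mathcal O$, let $\eta_1\le\dots\le\eta_d$ be the eigenvalues of $\nabla^2_{uu}\varphi$. Put $\sigma=\sqrt{\eta_{k+1}}$, and let $K$ be spanned by the first $k+1$ eigenvectors.

For a unit vector $v\in K$ and $0<t\le2\rho$, we have $\varphi(x,u^0\pm tv)\ge\varphi(x,u^0)$. Taylor's formula gives

$$|D^3_u\varphi[v,v,v]|\le3\sigma^2/t+O(t).$$

Take $t=\sigma$ if $0<\sigma\le2\rho$, and let $t\to0$ if $\sigma=0$. Larger values of $\sigma$ are covered by the boundedness of $D_u^3\varphi$. By polarization, $|S(x,u^0,K)|=O(\sigma)$ uniformly.

A transverse section is a submersion near each of its zeros. By compactness of the closed chart and the Grassmannian, either $\sigma$ is bounded away from zero, or $(x,u^0,K)$ lies within $O(\sigma)$ of a fixed compact part of $\Sigma_{k+1}$. By (4), this manifold has dimension $e$. In either case, for $t>0$ in any bounded range,

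$$\text{the points }u^0\text{ with }\sigma\le t\text{ are covered by }O(t^{-e})\text{ balls of radius }O(t).\tag{5}$$

**Step 4: Choice of boxes.** Let $\delta=\varepsilon^{1/4}$, and let $\gamma>0$ be a small constant to be fixed below. All grids are taken in $[-\rho,\rho]^d$, and each selected cell $U$ gives the box $W\times U$.

First, select the cells of a grid of mesh $\delta$ that contain a point $u^0$ with $\sigma\le\delta$. By (5), there are $O(\delta^{-e})$ of them.

Next, let $t$ run through $2\delta,4\delta,8\delta,\dots$ until it exceeds all values of $\sigma$. For every $J$ of size $k$, take a grid with mesh $\delta$ in the coordinates of $J$ and mesh $\gamma t$ in the others. Select the cells that contain a point $u^0$ with $t/2<\sigma\le t$. By (5), there are $O(t^{-e}(t/\delta)^k)$ of them.

The total is $O(\delta^{-e}+\delta^{-k}\sum_tt^{k-e})$. This is $O(\delta^{-k})$ if $e<k$, and $O(\delta^{-k}\log(1/\delta))$ if $e=k$.

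**Step 5: Error on these boxes.** Given $x\in X$, take a minimizer $u^0$ in one of the charts, and a selected cell containing it. If $\sigma>\delta$, use the scale $t$ with $t/2<\sigma\le t$ and the set $J$ supplied by Lemma 2 with $j=k$. Define $u$, $s$ and $\phi$ as in Step 4 of Theorem 1, with $x'=x$. Now $\phi(0)=0$.

If $\sigma\le\delta$, or if $|s_J|>\kappa|s|$, then $|s|=O(\delta)$. Lemma 1(i) gives $\phi(1)=O(\varepsilon)$.

Otherwise, Lemmas 2 and 1(ii) give

$$\kappa\sigma^2|s|^2\le\phi''(0)\le2C_1|s|^4.$$

The mesh sizes and $|s_J|\le\kappa|s|$ also give $|s|\le2\sqrt m\,\gamma t\le4\sqrt m\,\gamma\sigma$. Choose $\gamma$ so that $32C_1m\gamma^2<\kappa$. Then $s=0$, and $\phi(1)=0$.

The family is therefore $O(\varepsilon)$-tight, and rescaling $\varepsilon$ completes the proof. □

## 4 Proof of sharpness

Let $k\ge1$, $n\ge n_k$, $m=k$ and $p=0$. Index the first $n_k$ outer variables by the multi-indices $\alpha$ with $1\le|\alpha|\le3$, and put

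$$f_0(x,y)=\sum_{i=1}^ky_i^4+\sum_{1\le|\alpha|\le3}x_\alpha y^\alpha .$$

Take $X=[-1,1]^n$ and $Y=[-R,R]^k$, where $R\ge1$ is so large that $f_0\ge1$ on $X\times\partial Y$.

**Theorem 3** *There are $\zeta,c>0$ with the following property. If $\|f-f_0\|_{C^4(X\times Y)}\le\zeta$, then all inner minimizers are interior to $Y$, and*

$$N(\varepsilon)\ge c\,\varepsilon^{-k/4}\qquad\text{for all small }\varepsilon.$$

*This remains true if $\bar f(x,B)$ is replaced by the supremum of $f(x,\cdot)$ over its local minimizers on $B$.*

*Proof* Since $f_0(x,0)=0$, all minimizers are interior when $\zeta<1/2$. Local minimizers are KKT points, so it suffices to prove the last assertion.

**Step 1: Placing a double well.** Let

$$P(t)=t^4-\tfrac43t^3-4t^2+\tfrac{32}3,\qquad\Psi(u)=\sum_{i=1}^kP(u_i).$$

Since $P'(t)=4t(t+1)(t-2)$, the stationary values are $P(2)=0$, $P(-1)=9$ and $P(0)=32/3$. In particular, $P\ge0$ everywhere, $P\ge9$ on $(-\infty,0]$, and $P(t)<2$ only if $1<t<3$.

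For a centre $a\in\mathbb R^k$ and a scale $\ell>0$, the polynomial

$$\ell^4\Psi((y-a)/\ell)-\sum_iy_i^4$$

has degree at most three. Its vector $\xi$ of nonconstant coefficients tends to zero with $(a,\ell)$. Fix $a_0\in(0,1/4)$ such that $|\xi|_\infty\le1/2$ whenever $|a|_\infty,\ell\le a_0$.

Set any unused outer variables to zero. Let $\pi(x)$ be the vector of coefficients of the nonconstant monomials $y^\alpha$ in the cubic Taylor polynomial of $(f-f_0)(x,\cdot)$ at $a$. It is continuous and uniformly $O(\zeta)$. For small $\zeta$, Brouwer's theorem gives a fixed point $x=\xi-\pi(x)$ in $[-1,1]^{n_k}$. For this $x$ and a suitable constant $b$, Taylor's formula shows that

$$\psi(u):=\ell^{-4}\big(f(x,a+\ell u)-b\big)=\Psi(u)+O(\zeta|u|^4)$$

whenever $a+\ell u\in Y$. Since $|u|^4=O(1+\Psi(u))$, we can fix $\zeta$, independently of $a$ and $\ell$, so that

$$|\psi-\Psi|\le(1+\Psi)/100.\tag{6}$$

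**Step 2: Locating a vertex.** Take $\ell=(2\varepsilon)^{1/4}$, and suppose that $\mathcal B$ is $\varepsilon$-tight in the sense of local minimizers. By (6), $\min\psi\le\psi(2,\dots,2)\le0.01$. Hence there is a box $B\in\mathcal B$, which we view in the coordinates $u$, on which every local minimizer has $\psi\le1$.

Let $u^1$ minimize $\psi$ on $B$. Then $\Psi(u^1)<1.03$, so $u^1\in(1,3)^k$. Suppose that the lower endpoint of the $i$th edge of $B$ is at most $-1$. Replacing $u^1_i$ by $-1$ gives a point of $B$ with $\Psi<10.03$, and hence with $\psi<10.2$. On the hyperplane $u_i=0$, however, (6) gives $\psi>10.5$.

A minimizer of $\psi$ on $B\cap\{u_i\le0\}$ therefore has $u_i<0$ and is a local minimizer on $B$. Its value is at least $0.99\cdot9-0.01>1$, a contradiction. Thus, in the original coordinates, the lower vertex of $B$ lies in $a+\ell(-1,3)^k$.

**Step 3: Counting.** Let $a$ range over a grid of spacing $4\ell$ in $[-a_0,a_0]^k$. The open cubes $a+\ell(-1,3)^k$ are disjoint, so different centres require different boxes. Hence $|\mathcal B|\ge(a_0/2\ell)^k$. □

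**Corollary 1** *The exponent $r/4$ in Theorem 1 is optimal for every $r\ge1$. For every $n\ge3$, the exponent $k(n)/4$ in Theorem 2(ii) is optimal among exponents that depend only on $n$.*

*Proof* The problems of Theorem 3 have $q=0$ and $r\le m=k$. Theorems 1 and 3 then force $r=k$ and $N(\varepsilon)=\Theta(\varepsilon^{-k/4})$. For $k=k(n)$, these problems include $f_0+\theta$ for all sufficiently small $\theta$. □

In particular, adding second-order or other necessary conditions for local minimality to (3) cannot improve these exponents.

## 5 Examples

**Example 1** (*An exact family; Example 1 in* [9]) Let $f=xy^2/2-y^3/3$ on $X=Y=[-1,1]$. The inner minimizer is $y=1$ for $x\le2/3$ and $y=0$ for $x\ge2/3$, and $r=q=0$. For $x\ge2/3$, the only KKT point on $[-1/2,1/2]$ is $y=0$. Hence the two boxes $\{1\}$ and $[-1/2,1/2]$ give an exact reformulation.

**Example 2** (*Uniform grids fail at corners*) Let $X=Y=[0,1]^2$ and

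$$f=y_1^2+y_2^2+4y_1y_2-2x_1y_1-2x_2y_2.$$

Every principal submatrix of the Hessian is nonsingular, so $r=0$. Theorem 1 gives $N(\varepsilon)=O(\log^2(1/\varepsilon))$.

Now use the square cells of a uniform grid of mesh $\delta$, and take $x=(\delta/2,\delta/3)$. Then $w(x)\le f(x,(\delta/2,0))=-\delta^2/4$. The cell $[0,\delta]^2$ has the KKT point $(0,\delta/3)$, with value $-\delta^2/9$, and $f\ge0$ on every other cell. The error is at least $5\delta^2/36$. Such a grid therefore needs at least a constant times $1/\varepsilon$ cells.

**Example 3** (*Solutions with $\lambda=0$ cannot be ignored*) For $x\in[1/2,5/2]$, minimize $-(y-7/2)^2$ subject to $y\ge x$ and $y\in[0,4]$. Then $w(x)=-(x-7/2)^2$.

On the subinterval $y\in[0,2]$, KKT points exist only for $x\le2$, and all have value at most $-9/4$. This is smaller than $w(x)$ for every $x>2$. Maximizing over KKT points alone thus gives an invalid bound, which cuts off the solution $x=y=5/2$ for the outer objective $F=x-2y$. Definition 1, applied to the slack formulation, returns $+\infty$ on this box for $x>2$.

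## 6 Conclusions

For $C^4$ inner problems satisfying LICQ at their minimizers, the highest KKT value on suitably chosen boxes is a fourth-order bound on the value function. Up to logarithmic factors, the number of boxes is at most $\varepsilon^{-r/4}$, where $r$ measures degeneracy rather than dimension. For generic smooth problems with regular constraints and no bound active at an inner minimizer, the best exponent independent of $m$ is exactly $k(n)/4$.

Two points remain open. When bounds may be active, our results place the best generic exponent only between $k(n)/4$ and $\sqrt{2n}/4$. We have also not determined which logarithmic factors are necessary.

## References

1. Blankenship, J.W., Falk, J.E.: Infinitely constrained optimization problems. J. Optim. Theory Appl. **19**, 261–281 (1976)
2. Fefferman, C., Phong, D.H.: On positivity of pseudo-differential operators. Proc. Natl. Acad. Sci. USA **75**, 4673–4674 (1978)
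3. Floudas, C.A., Stein, O.: The adaptive convexification algorithm: a feasible point method for semi-infinite programming. SIAM J. Optim. **18**, 1187–1208 (2007)
4. Guillemin, V., Pollack, A.: Differential Topology. Prentice-Hall, Englewood Cliffs (1974)
5. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Rev. **35**, 380–429 (1993)
6. Jiang, X., Tsaknakis, I., Khanduri, P., Hong, M.: A discretization approach for bilevel optimization with low-dimensional and non-convex lower-level. arXiv:2505.10830 (2025)
7. Jongen, H.Th., Shikhman, V.: Bilevel optimization: on the structure of the feasible set. Math. Program. **136**, 65–89 (2012)
8. Kleniati, P.-M., Adjiman, C.S.: Branch-and-Sandwich: a deterministic global optimization algorithm for optimistic bilevel programming problems. Part I: Theoretical development. J. Glob. Optim. **60**, 425–458 (2014)
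9. Kleniati, P.-M., Adjiman, C.S.: Branch-and-Sandwich: a deterministic global optimization algorithm for optimistic bilevel programming problems. Part II: Convergence analysis and numerical results. J. Glob. Optim. **60**, 459–481 (2014)
10. Mitsos, A., Lemonidis, P., Barton, P.I.: Global solution of bilevel programs with a nonconvex inner program. J. Glob. Optim. **42**, 475–513 (2008)
11. Mitsos, A., Lemonidis, P., Lee, C.K., Barton, P.I.: Relaxation-based bounds for semi-infinite programs. SIAM J. Optim. **19**, 77–113 (2008)
12. Paulavičius, R., Adjiman, C.S.: New bounding schemes and algorithmic options for the Branch-and-Sandwich algorithm. J. Glob. Optim. **77**, 197–225 (2020)
13. Still, G.: Discretization in semi-infinite programming: the rate of convergence. Math. Program. **91**, 53–69 (2001)
14. Turan, E.M., Jäschke, J., Kannan, R.: Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219 (2023)
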